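# Sharp Rates for Stochastic Natural Policy Gradient with a Value Baseline

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast on-policy stochastic natural policy gradient (NPG) converges when a state value baseline is subtracted. Mei et al. (2022) stated an $O(1/t)$ rate whose constant involves $c$, the infimum of the optimal action's probability over the whole run. We eliminate $c$, for the same updates and any initialization.

For bandits with noisy rewards in $[-R,R]$ and gaps $\Delta(a)$, the expected sub-optimality of the last iterate is at most $10R^2\sum_a\Delta(a)^{-1}/t$ plus an explicit lower-order term. The factor $10$ cannot be lowered below $8$. We extend this update to Markov decision processes (MDPs) with noisy returns and a learned baseline, and compute its almost sure regret constant exactly.

With exact action values, the regret is almost surely of order $\log^*T$, the **iterated logarithm**, instead of $\log T$. The last iterate has sub-optimality at most $(1+o(1))/(\eta(1-\gamma)t)$, and this constant is attained whenever the optimal policy is unique. We also show that the modes of convergence in these results cannot be exchanged, which corrects two assertions of the earlier work.

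## 1 Introduction

An on-policy method collects its data with the policy that it is optimizing. For softmax NPG [7] this feedback can be fatal: with one sampled action per update, the policy may commit to a sub-optimal action forever [4, 11]. Mei et al. [12] showed that a state value baseline prevents this. They stated $O(1/t)$ rates for noisy bandits and for MDPs with exact action values.

Both rates scale inversely with the square of $c=\inf_t\pi_t(a^*)$, a random quantity for which no estimate was given. Their paper asks whether this constant can be removed and whether the baseline can be estimated.

Later work has mostly concerned the ordinary softmax gradient. Its stochastic version converges almost surely in bandits for small [13] and for arbitrary [14] constant learning rates, and also in finite-horizon MDPs [16]. Pathwise $O(\log T)$ regret is known with unspecified constants [14], including with oracle baselines [10]. Explicit bounds on expected regret hold when the learning rate lies below a threshold that depends on the gaps [2, 6, 9]. To our knowledge, none of these works gives a sharp last-iterate constant or sub-logarithmic regret, and the rates in [12] have not been improved.

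This paper makes three contributions.

- **First**, for the bandit update and learning rate of [12], we prove a fully explicit last-iterate bound. Its leading term is independent of the initialization and is sharp within a factor $5/4$ (Theorem 1).
- **Second**, we extend that update to general MDPs with noisy returns. Both the baseline and the learning rate may be computed from data, and we find the exact almost sure regret constant (Theorem 2).
- **Third**, for the MDP algorithm of [12], we show that each sub-optimal state-action pair is sampled only $\log^*T+O(1)$ times. We also replace the random last-iterate constant by $1/(\eta(1-\gamma))$ (Theorem 3).

Section 2 states these results. Section 3 explains the difference between the two updates and gives two counterexamples. Section 4 concludes. All proofs are in the appendix.

## 2 On-policy Stochastic Natural Policy Gradient

Consider a finite MDP with mean rewards $r(s,a)\in[0,1]$, transition kernel $\mathcal P$ and discount $\gamma\in[0,1)$. Put $H=1/(1-\gamma)$. The policy in round $t$ is
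$$\pi_t(a|s)=\frac{e^{\theta_t(s,a)}}{Z_t(s)},\qquad Z_t(s)=\sum_b e^{\theta_t(s,b)},$$
where $\theta_1$ is fixed and arbitrary. Its value, action value and advantage functions are $V_t$, $Q_t$ and $A_t$. For a pair $i=(s,a)$ we write $\pi_t(i)=\pi_t(a|s)$.

Let $d^\pi_{s_0}$ be the normalized discounted state distribution of $\pi$ started at $s_0$. As in [12], the start distribution $\mu$ has full support, so
$$d_t(s):=d_\mu^{\pi_t}(s)\ge d_0:=(1-\gamma)\min_s\mu(s)>0.$$
Round $t$ samples one pair $i_t=(s_t,a_t)$ with probabilities $p_t(s,a)=d_t(s)\pi_t(a|s)$. The history before this draw is $\mathcal F_t$, and $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$. Let $N_T(i)$ count the rounds $t\le T$ with $i_t=i$.

The gaps are $\Delta(s,a)=V^*(s)-Q^*(s,a)$. We assume that the set $\mathcal B=\{i:\Delta(i)>0\}$ of sub-optimal pairs is nonempty, and put $\Delta=\min_{i\in\mathcal B}\Delta(i)$. The performance difference lemma [8] gives
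$$\delta_t:=V^*(\mu)-V_t(\mu)=H\sum_{i\in\mathcal B}p_t(i)\Delta(i).\tag{1}$$
The regret is $\mathrm{Reg}_T=\sum_{t\le T}\delta_t$.

**Update 1 (noisy returns).** Observe $x_t\in[-R,R]$ with $\mathbb E[x_t|\mathcal F_t,i_t]=Q_t(i_t)$. Let $\hat Q_t$ be an $\mathcal F_t$-measurable critic with values in $[0,R]$. Put $\hat V_t(s)=\sum_a\pi_t(a|s)\hat Q_t(s,a)$ and $\hat A_t=\hat Q_t-\hat V_t$. Change only the sampled logit:
$$\theta_{t+1}(i_t)=\theta_t(i_t)+\eta_t\,\frac{x_t-\hat V_t(s_t)}{\pi_t(i_t)},\qquad \eta_t=\beta\,\pi_t(i_t)\,|\hat A_t(i_t)|,\qquad \beta=\frac1{8R^2}.$$
The critic is called *exact* if $\hat Q_t=Q_t$ for all $t$.

**Update 2 (exact values).** For a constant $\eta>0$, change only the sampled logit:
$$\theta_{t+1}(i_t)=\theta_t(i_t)+\eta\,\frac{A_t(i_t)}{\pi_t(i_t)}.$$

### 2.1 The Earlier Rates

Theorem 1 of [12] concerns Update 1 with an exact critic, one state, $\gamma=0$ and $K$ actions. It states that
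$$\mathbb E[\delta_t]\le\frac{16R^2(K-1)}{\Delta\,\mathbb E[c^2]\;t},\qquad c=\inf_t\pi_t(a^*).\tag{2}$$
Theorem 2 of [12] concerns Update 2 in an MDP with $S$ states. It states that
$$\mathbb E[\delta_t]\le\frac{(1+\eta)\,S\,\|d_\mu^{\pi^*}/\mu\|_\infty}{\eta(1-\gamma)^4\min_s\mu(s)\;\mathbb E[c^2]\;t},\qquad c=\inf_{t,s}\pi_t(a^*(s)|s).\tag{3}$$
Both theorems also assert that $\limsup_t t\delta_t<\infty$ almost surely. Our proofs use none of these statements.

### 2.2 One-state MDPs

Take the setting of (2), with a unique optimal action $a^*$. List the other actions in order of non-increasing mean, and give them the weights $w_a=1,\,16K,\,\dots,\,(16K)^{K-2}$. Define
$$W=(16K)^{K-2},\qquad Y_t=\sum_{a\ne a^*}w_a\frac{\pi_t(a)}{\pi_t(a^*)},\qquad B=\frac{24R^2KW^4}{\Delta^2\,\pi_1(a^*)^2}.$$

**Lemma 1 (Weighted odds).** For all $t\ge1$, $\mathbb E[Y_t^3]\le(B/t)^3$.

The potential $Y_t$ is large when $\pi_t(a^*)$ is small, so no separate control of $c$ is needed. Jia and Ouyang [6] also build a Lyapunov function from the odds $\pi(a)/\pi(a^*)$, using products over subsets of arms, for the ordinary gradient. Ours is linear in the odds and weights them by reward rank.

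**Theorem 1 (Last-iterate rate without $c$).** In the setting of (2), we have $\mathbb E[\delta_t]\le B/t$ for all $t\ge1$. For all $t\ge3$,
$$\mathbb E[\delta_t]\le\frac{10R^2}{t}\sum_{a\ne a^*}\frac1{\Delta(a)}+\frac{5KB^3\log t}{t^2}.$$
On every instance, this bound fails if $10$ is replaced by a number below $8$.

Since $c\le\pi_1(a^*)$, the leading term is smaller than (2) by a factor of at least $1.6/\pi_1(a^*)^2$. At the uniform initialization this factor is $1.6K^2$. The initialization now enters only the second-order term, which is explicit but grows like $K^{O(K)}$.

### 2.3 General MDPs with a Learned Baseline

Both MDP results start from an exact formula for the effect of changing one logit. It is an explicit form of the line theorem of Dadashi et al. [5], and its one-state case appears in [12].

**Lemma 2 (One-logit identity).** Let $\pi'$ arise from a softmax policy $\pi$ by adding $y$ to the logit of $i=(s,a)$. There is $q\in(0,1]$ with $q\le H\pi(i)$, independent of $y$, such that for every $s_0$,
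$$V^{\pi'}(s_0)-V^\pi(s_0)=H\,d^\pi_{s_0}(s)\,\pi(i)\,A^\pi(i)\,F_q(y),\qquad F_q(y)=\frac{e^y-1}{1+q(e^y-1)}.$$
Moreover $1-e^{-y}\le F_q(y)\le e^y-1$. In particular, $|F_q(y)-y|\le y^2$ when $|y|\le1$.

We measure the error of the critic by
$$\varepsilon_t(i)=|\hat Q_t(i)-Q_t(i)|,\qquad \mathcal E_t^{(k)}=\sum_ip_t(i)\,\varepsilon_t(i)^k.$$

**Assumption 1.** One of the following holds.

- **(a)** The critic is exact.
- **(b)** Distinct deterministic policies have distinct value functions, and almost surely
$$\sum_t\mathcal E^{(3)}_t<\infty,\qquad \sum_{t\le T}\mathcal E^{(2)}_t=o(\log^2T).\tag{4}$$

The first condition in (b) holds for almost every reward vector. In a bandit it says that the means are distinct. Condition (4) does not presuppose exploration, as the next result shows.

**Proposition 1 (An empirical critic suffices).** Suppose that round $t$ also reveals a fresh bounded reward and next state drawn at $i_t$. Let $\hat Q_t$ be the action value function of $\pi_t$ in the empirical MDP built from earlier rounds, clipped to $[0,R]$. Use any fixed model at unvisited pairs. Then (4) holds.

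A valid $x_t$ is obtained by following $\pi_t$ from $i_t$ for a geometric number of steps and reporting $H$ times the last reward. With Proposition 1, Update 1 therefore needs only samples and the bound $R$.

**Theorem 2 (Exact logarithmic regret).** Under Update 1 and Assumption 1, almost surely $V_t\to V^*$, $\delta_t=t^{-1+o(1)}$, and
$$\frac{N_T(i)}{\log T}\to\frac{8R^2}{\Delta(i)^2}\quad(i\in\mathcal B),\qquad \frac{\mathrm{Reg}_T}{\log T}\to\frac{8R^2}{1-\gamma}\sum_{i\in\mathcal B}\frac1{\Delta(i)}.$$

Thus learning the baseline leaves the leading constant unchanged.

### 2.4 General MDPs with Exact Values

Let $\log^*x$ be the number of times the logarithm must be applied to $x$ to reach a value at most $1$. The next three results hold for every $\eta>0$. Ties between actions are allowed.

**Lemma 3 (Iterated-logarithmic exploration).** Under Update 2, almost surely $V_t\uparrow V^*$ and $N_T(i)=\log^*T+O(1)$ for every $i\in\mathcal B$.

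**Lemma 4 (One sub-optimal pair at a time).** Under Update 2, almost surely $|\log(p_t(i)/p_t(j))|\to\infty$ for all distinct $i,j\in\mathcal B$.

By Lemma 4, at each late time a single term dominates the sum (1). This removes the number of states from the last-iterate constant.

**Theorem 3 (Sharp almost sure rates).** Under Update 2, almost surely
$$\frac{\mathrm{Reg}_T}{\log^*T}\to\frac1{1-\gamma}\sum_{i\in\mathcal B}\Delta(i)\qquad\text{and}\qquad\limsup_{t\to\infty}\,t\,\delta_t\le\frac1{\eta(1-\gamma)}.$$
If the optimal policy is unique, the inequality is almost surely an equality.

The algorithm and assumptions are those of Theorem 2 of [12]. That theorem asserts only that the limit superior is finite, which yields $O(\log T)$ regret. Our bound on the limit superior does not depend on the initialization, the gaps, $\mu$, or the size of the MDP.

## 3 Understanding the Rates

### 3.1 Why the Two Updates Explore Differently

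The following picture is informal. Near the optimum, the baseline keeps the normalizers $Z_t(s)$ nearly constant on a logarithmic scale. The rate is then set by what happens when a sub-optimal pair of probability $p$ is sampled.

Update 1 lowers its logit by about $\beta\Delta(i)^2$. Hence $p\approx\exp(-\beta\Delta(i)^2N_t(i))$, which is the form used by Maillard sampling [3]. The waiting times between samples grow geometrically, so there are about $\log T$ samples.

Update 2 replaces $p$ by about $p\,e^{-\eta\Delta(i)/p}$. Each waiting time is then exponential in the previous one, so there are about $\log^*T$ samples.

### 3.2 The Rate in Expectation Does Not Hold Almost Surely

**Proposition 2.** Under Update 1 with an exact critic, $\limsup_t t\delta_t=\infty$ almost surely.

The almost sure assertion in Theorem 1 of [12] is therefore false. Its proof applies Fatou's lemma along a subsequence that depends on the sample path. Theorem 2 supplies the valid rate $t^{-1+o(1)}$.

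### 3.3 The Almost Sure Rate Does Not Hold in Expectation

**Proposition 3.** There is an MDP with two states, two actions and a unique optimal policy with the following property. For $\theta_1=0$ and all $\eta,\epsilon>0$, Update 2 satisfies
$$\mathbb E[\delta_t]\ge(\log t)^{-1-\epsilon}\quad\text{for infinitely many }t.$$

In this MDP, $c>0$ almost surely by Lemma 3, so (3) is false. Its proof bounds $\mathbb E[c^2\delta_t^2]$ below by $\mathbb E[c^2]\,\mathbb E[\delta_t^2]$, although $c$ and $\delta_t$ are dependent. The proof of (2) uses the same step. Baudry et al. [2] earlier identified a gap in the related analysis of [13].

## 4 Conclusion

With a value baseline, the leading-order behaviour of stochastic NPG does not depend on the initialization. Noisy returns give logarithmic regret with an exact constant, even when the baseline is learned. Exact values give iterated-logarithmic regret and the last-iterate constant $1/(\eta(1-\gamma))$.

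Several questions remain. *First*, we do not know whether $B$ in Theorem 1 can be made polynomial in $K$. *Second*, Theorem 1 uses the exact critic, as [12] does. Our result for learned critics is asymptotic and pathwise, and it excludes ties. *Finally*, Proposition 3 shows that Update 2 must be modified before any polynomial rate in expectation can hold in general MDPs.

# Appendix

The standard facts (F1)–(F3) and the auxiliary Lemmas 5 and 6 are in Appendix D. Throughout, $y_t=\theta_{t+1}(i_t)-\theta_t(i_t)$. In pathwise arguments, the constants $C$, the implied constants and the meaning of "large" may depend on the sample path.

## A Proofs for One-state MDPs

Here $y_t=\beta|A_t(a_t)|(x_t-V_t)$. All means lie in $[0,R]$, so $|A_t(a)|\le R$ and $\beta A_t(a)^2\le1/8$. For real $k$, Hoeffding's lemma gives
$$\mathbb E[e^{ky_t}\,|\,\mathcal F_t,a_t=a]\le\exp\big(k\beta A|A|+k^2\beta A^2/16\big),\qquad A=A_t(a).\tag{5}$$
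We abbreviate $p^*=\pi_t(a^*)$. Note that $A_t(a^*)=\delta_t$.

**Proof of Lemma 1.** *First part: a drift inequality.* Let $k\in\{3,6\}$. For $z\in[0,1/8]$,
$$e^{-(k-k^2/16)z}\le1-2z,\qquad e^{(k+k^2/16)z}\le1+16z.$$
By convexity it suffices to check these at the endpoints.

Put $g_a=\pi_t(a)A_t(a)$, $D=\sum_{a\ne a^*}w_a\pi_t(a)$ and $\rho_a=w_a\pi_t(a)/D$. Sampling $a^*$ multiplies $Y_t^k$ by $e^{-ky_t}$. Sampling $a\ne a^*$ multiplies it by
$$(1-\rho_a+\rho_ae^{y_t})^k\le1-\rho_a+\rho_ae^{ky_t}.$$
Let $P$ and $N$ be the sets of sub-optimal actions with positive and negative advantage. By (5),
$$\frac{\mathbb E_t[Y_{t+1}^k]}{Y_t^k}-1\le-2\beta p^*\delta_t^2+\frac\beta D\Big(16\sum_{a\in P}w_ag_a^2-2\sum_{a\in N}w_ag_a^2\Big).\tag{6}$$

Since $\sum_ag_a=0$, we have $\sum_N|g_a|=p^*\delta_t+\sum_Pg_a$. By Cauchy–Schwarz, both $\sum_Pg_a^2$ and $(p^*\delta_t)^2$ are at most $K\sum_Ng_a^2$. Every weight in $N$ is at least $16K$ times every weight in $P$. The parenthesis in (6) is therefore at most
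$$-\sum_Nw_ag_a^2\le-(p^*\delta_t)^2/K.$$
Using $D\le W(1-p^*)$ and $\delta_t\ge\Delta(1-p^*)$, the right side of (6) is at most
$$-\frac{\beta\Delta^2}{KW}\big[p^*(1-p^*)^2+(p^*)^2(1-p^*)\big]=-\frac{\beta\Delta^2}{KW}\,p^*(1-p^*).$$
The odds $O=(1-p^*)/p^*$ lie in $[Y_t/W,\,Y_t]$, and $p^*(1-p^*)=O/(1+O)^2$. Hence
$$\mathbb E_t[Y_{t+1}^k]\le Y_t^k-\kappa\,\frac{Y_t^{k+1}}{(1+Y_t)^2},\qquad\kappa=\frac{\beta\Delta^2}{KW^2}.\tag{7}$$

*Second part: solving the recursion.* With $k=6$, (7) gives $\|1+Y_t\|_{L^6}\le1+Y_1\le W/\pi_1(a^*)$. Put $m_t=\mathbb E[Y_t^3]>0$. Hölder's inequality gives
$$m_t\le\Big(\mathbb E\frac{Y_t^4}{(1+Y_t)^2}\Big)^{3/4}\big(\mathbb E(1+Y_t)^6\big)^{1/4}.$$
Since $\kappa\,\pi_1(a^*)^2/W^2=3/B$, (7) with $k=3$ now yields $m_{t+1}\le m_t-(3/B)m_t^{4/3}$. From $(1-x)^{-1/3}\ge1+x/3$ we get $m_{t+1}^{-1/3}\ge m_t^{-1/3}+1/B$. Finally $m_1^{-1/3}=1/Y_1\ge1/B$, so $m_t^{-1/3}\ge t/B$. ∎

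**Proof of Theorem 1.** The first bound follows from $\delta_t\le Y_t$ and Lemma 1.

For the second, fix $a\ne a^*$ and define
$$X_t=\frac{\pi_t(a)}{\pi_t(a^*)},\qquad\varphi(A)=e^{\beta A|A|+\beta A^2/16}-1,\qquad h=-\varphi(-\Delta(a))=1-e^{-15\beta\Delta(a)^2/16}.$$
Then $X_t\le Y_t$ and $0<h\le1/8$. On $[-R,R]$ we have $|\varphi'|\le\frac{17}8\beta Re^{17/128}\le1/(3R)$. Also $A_t(a)=-\Delta(a)+\delta_t$ and $\delta_t\le RY_t$. Therefore $\varphi(A_t(a))\le-h+Y_t/3$.

Only samples of $a$ and $a^*$ change $X_t$. By (5) with $k=-1$, a sample of $a^*$ does not increase it in expectation. Using (5) with $k=1$, and $1-Y_t\le p^*\le1$,
$$\mathbb E_t[X_{t+1}]-X_t\le p^*X_t^2\,(-h+Y_t/3)\le-hX_t^2+Y_t^3.$$
Put $v_t=h\,\mathbb E[X_t]$. Jensen's inequality and Lemma 1 give $v_{t+1}\le v_t-v_t^2+hB^3/t^3$.

Let $f_t=v_t-1/t$. Since $v_t^2\ge2v_t/t-1/t^2$, we get $f_{t+1}\le(1-2/t)f_t+hB^3/t^3$. Hence, for $t\ge2$,
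$$t(t-1)f_{t+1}\le(t-1)(t-2)f_t+hB^3/t.$$
Summing gives $(t-1)(t-2)f_t\le hB^3\log t$. For $t\ge3$ we have $(t-1)(t-2)\ge2t^2/9$, so
$$\mathbb E[X_t]\le\frac1{ht}+\frac{5B^3\log t}{t^2}.$$
From $1/(1-e^{-x})\le1+1/x$ and $\Delta(a)\le R$,
$$\frac{\Delta(a)}h\le\Delta(a)+\frac{128R^2}{15\Delta(a)}\le\frac{10R^2}{\Delta(a)}.$$
Multiply the bound on $\mathbb E[X_t]$ by $\Delta(a)\le1$, use $\pi_t(a)\le X_t$, and sum over $a$. This proves the second bound.

For sharpness, Theorem 2 (proved independently below) and Fatou's lemma give
$$\liminf_T\frac{\mathbb E[\mathrm{Reg}_T]}{\log T}\ge8R^2\sum_{a\ne a^*}\frac1{\Delta(a)}.$$
Summing the second bound with a factor below $8$ would contradict this. ∎

## B Proofs for General MDPs

As in [1, 12], we classify pairs by the sign of their limiting advantage. As in [12, 14, 16], we use the conditional Borel–Cantelli lemma to establish exploration.

**Proof of Lemma 2.** Put $\zeta=\pi(i)(e^y-1)$. Then $\pi'(b|s)=(\pi(b|s)+\zeta\mathbf 1\{b=a\})/(1+\zeta)$, and the policy at other states is unchanged. The performance difference lemma gives
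$$V^{\pi'}(s_0)-V^\pi(s_0)=Hd^{\pi'}_{s_0}(s)\,\frac{\zeta A^\pi(i)}{1+\zeta}.$$

Let $T$ be the hitting time of $s$ from $s_0$. Let $T_b$ be the return time to $s$ after taking action $b$ at $s$, and put $k_b=1-\mathbb E[\gamma^{T_b}]\in[1-\gamma,1]$. The laws of these times do not depend on the policy at $s$. Summing over successive visits,
$$Hd^\pi_{s_0}(s)=\mathbb E[\gamma^T]/\bar k,\qquad\bar k=\sum_b\pi(b|s)k_b.$$
For $\pi'$ the denominator becomes $(\bar k+\zeta k_a)/(1+\zeta)$. Substituting proves the identity with $q=\pi(i)k_a/\bar k$.

Finally, $F_q(y)$ is non-increasing in $q$, with $F_0(y)=e^y-1$ and $F_1(y)=1-e^{-y}$. ∎

### B.1 Noisy returns

Every pair has positive probability, so $Q_t\in[0,R]$. Under Update 1 we have $y_t=\beta|\hat A_t(i_t)|(x_t-\hat V_t(s_t))$. Hence $|y_t|\le1/4$ and $y_t^2\le\beta\hat A_t(i_t)^2/2$.

**Proof of Proposition 1.** Put $\omega(n)=(\log(n+2))^{1/8}/\sqrt{n+1}$ and $\omega_t(i)=\omega(N_{t-1}(i))$. Let $\hat r_t$ and $\hat{\mathcal P}_t$ be the empirical model. Successive observations at a fixed pair are i.i.d. By the law of the iterated logarithm, the vector
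$$b_t=\hat r_t-r+\gamma(\hat{\mathcal P}_t-\mathcal P)V_t$$
almost surely satisfies $|b_t(i)|\le C\omega_t(i)$ for all $t$ and $i$.

The unclipped empirical values $\tilde Q_t,\tilde V_t$ satisfy $\tilde Q_t-Q_t=b_t+\gamma\hat{\mathcal P}_t(\tilde V_t-V_t)$. Averaging over $\pi_t$ gives
$$\|\tilde V_t-V_t\|_\infty\le(H/d_0)\sum_jp_t(j)|b_t(j)|.$$
Clipping does not increase the error, so $\varepsilon_t(i)\le C\omega_t(i)+C\sum_jp_t(j)\omega_t(j)$. By Jensen's inequality, $\mathcal E_t^{(k)}\le C\,\mathbb E_t[\omega_t(i_t)^k]$ for $k=2,3$.

For each pair and each $n$, at most one round has $i_t=i$ and $N_{t-1}(i)=n$, and that round has $t\ge n+1$. Thus
$$\sum_t\omega_t(i_t)^3\qquad\text{and}\qquad\sum_t\frac{\omega_t(i_t)^2}{\log^{3/2}(t+1)}$$
are bounded by deterministic constants. Taking expectations shows that the corresponding sums of conditional means are almost surely finite. This gives $\sum_t\mathcal E_t^{(3)}<\infty$ and $\sum_{t\le T}\mathcal E_t^{(2)}=O(\log^{3/2}T)$. ∎

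**Proof of Theorem 2.** *First part: the values converge.* Put
$$u_t(s,a)=\varepsilon_t(s,a)+\sum_b\pi_t(b|s)\varepsilon_t(s,b).$$
Both $|\hat A_t-A_t|$ and $|\hat V_t-V_t|$ are at most $u_t$. By convexity, $\mathbb E_t[u_t(i_t)^3]\le8\mathcal E_t^{(3)}$.

Condition on $\mathcal F_t$ and $i_t=i$, and drop the arguments. Lemma 2 gives
$$\mathbb E[AF_q(y)]\ge A\,\mathbb E[y]-|A|\,\mathbb E[y^2]\ge\beta|A||\hat A|\big(|A|-u-|\hat A|/2\big)\ge\frac\beta4|A|^3-C_0\beta u^3$$
for an absolute constant $C_0$. To see the last step, suppose first that $u\le|A|/10$. Then $0.9|A|\le|\hat A|\le1.1|A|$, and the product is at least $0.315\beta|A|^3$. Otherwise $|A|,|\hat A|\le11u$, and every term is $O(\beta u^3)$.

Since $Hd_{s_0}^{\pi_t}(s_0)\ge1$, it follows that for each $s_0$,
$$\mathbb E_t[V_{t+1}(s_0)]-V_t(s_0)\ge\frac{\beta d_0}4\sum_a\pi_t(a|s_0)^2|A_t(s_0,a)|^3-8C_0\beta H\mathcal E_t^{(3)}.$$
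Apply (F3) to $V^*(s_0)-V_t(s_0)$. Almost surely $V_t$ converges, and $\sum_t\pi_t(i)^2|A_t(i)|^3<\infty$ for every pair. In the notation of Lemma 6,
$$\sum_t\pi_t(i)^2<\infty\qquad\text{for all }i\notin\mathcal I^0.\tag{8}$$
In particular, each state has a pair in $\mathcal I^0$, and the probability of such pairs at that state tends to $1$.

*Second part: the normalizers move slowly.* We claim that $\sum_t\hat A_t(i)^2<\infty$ for $i\in\mathcal I^0$.

Under Assumption 1(a), $|\hat A_t(i)|\le2e_t$, which is square-summable by Lemma 6 and (8). Under Assumption 1(b), every deterministic policy that uses only pairs in $\mathcal I^0$ has value function $V_\infty$. So each state has exactly one such pair. Then $|\hat A_t(i)|\le R(1-\pi_t(i))$ is square-summable by (8).

The increment of $\theta_t(i)$ has conditional second moment at most $\beta\hat A_t(i)^2/2$. Its martingale part therefore converges by (F2). Its conditional mean has absolute value at most $\beta p_t(i)|\hat A_t(i)|(|\hat A_t(i)|+\varepsilon_t(i))$. By Cauchy–Schwarz, the sum of these means up to $T$ is at most
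$$C+C\Big(\sum_{t\le T}\mathcal E_t^{(2)}\Big)^{1/2}=o(\log T).$$
Thus $\theta_t(i)=o(\log t)$ on $\mathcal I^0$, and so
$$\log Z_t(s)=o(\log t)\quad\text{for every }s.\tag{9}$$
With an exact critic the conditional means are absolutely summable, and $Z_t(s)$ converges to a positive finite limit.

*Third part: the limit is optimal.* A pair sampled finitely often would have an eventually constant logit. By (9) it would have $p_t(i)=t^{-o(1)}$, contradicting (F1). So every pair is sampled infinitely often.

Lemma 5(b) gives $\sum_tu_t(i_t)^3<\infty$, hence $u_t(i_t)\to0$. In rounds with $i_t=i$ we therefore have
$$y_t=\beta|A_\infty(i)|\big(A_\infty(i)+x_t-Q_t(i)\big)+o(1).$$
By (F1) and (F2), the noise terms $x_t-Q_t(i)$ from these rounds up to $T$ sum to $o(N_T(i))$. Hence
$$\theta_{T+1}(i)/N_T(i)\to\beta A_\infty(i)|A_\infty(i)|.$$
For $i\in\mathcal I^+$, this and (9) would give $\pi_t(i)\ge t^{-o(1)}$, contradicting (8). So $\mathcal I^+$ is empty, and Lemma 6 gives $V_\infty=V^*$.

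*Fourth part: counting samples.* Fix $i\in\mathcal B$ and put $h=\beta\Delta(i)^2$. We have shown that
$$\log p_t(i)=-(h+o(1))N_{t-1}(i)+o(\log t).\tag{10}$$
Apply Lemma 5(a) at the last round up to $T$ in which $i$ was sampled. This gives $hN_T(i)\le(1+o(1))\log T$. In the other direction, (F1) and (10) give
$$(1+o(1))N_T(i)\ge\sum_{T/2\le t\le T}p_t(i)\ge T^{1-o(1)}e^{-(h+o(1))N_T(i)}.$$
Taking logarithms yields $hN_T(i)\ge(1-o(1))\log T$.

So $N_T(i)\sim h^{-1}\log T$, and (10) gives $p_t(i)=t^{-1+o(1)}$. The statements about $\delta_t$ and $\mathrm{Reg}_T$ follow from (1) and (F1). ∎

### B.2 Exact values

Write $L_t=1+\log^*t$.

**Proof of Lemma 3.** *First part: monotonicity.* Put $A=A_t(i_t)$ and $\pi=\pi_t(i_t)$, so that $y_t=\eta A/\pi$. Since $F_q(y_t)$ has the sign of $A$, Lemma 2 gives $V_{t+1}\ge V_t$. Hence $V_t$ converges, and Lemma 6 applies with $e_t$ non-increasing.

Lemma 2, together with $q\le H\pi$ and $\pi(e^{y_t}-1)\ge\eta A$, also gives
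$$V_{t+1}(s_t)-V_t(s_t)\ge\begin{cases}\eta A^2/(1+H\eta A),&A>0,\\ \pi|A|(1-e^{-\eta|A|}),&A<0.\end{cases}$$
The left side tends to zero. Therefore pairs in $\mathcal I^+$ are sampled finitely often. For $i\in\mathcal I^-$, $\pi_t(i)$ tends to zero along the rounds in which $i$ is sampled.

*Second part: pairs in $\mathcal I^-$ are rarely sampled.* Put $M_T=\sum_{i\in\mathcal I^-}N_T(i)$. Lemma 6 and (F1) give
$$\sum_{t\le T}e_t\le C(1+M_T).\tag{11}$$
By concavity of the logarithm,
$$\log Z_{t+1}(s_t)-\log Z_t(s_t)=\log(1-\pi+\pi e^{y_t})\ge\eta A.$$
The right side is at least $-2\eta e_t$ if $i_t\notin\mathcal I^-$, and at least $-\eta H$ in any case. So
$$\log Z_t(s)\ge-C(1+M_T)\qquad\text{for all }t\le T\text{ and all }s.\tag{12}$$

Let $i=(s,a)\in\mathcal I^-$ be sampled infinitely often, in rounds $\tau_1<\tau_2<\cdots$. Put $\phi_n=-\theta_{\tau_n}(i)$. By Lemma 5(a), there are $n_0$ and $\alpha\in(0,1]$ such that for $n\ge n_0$,
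$$\frac\alpha{\pi_{\tau_n}(i)}\le\phi_{n+1}-\phi_n\le\frac{\eta H}{\pi_{\tau_n}(i)},\qquad\frac1{\pi_{\tau_n}(i)}=e^{\phi_n}Z_{\tau_n}(s)\le\tau_n^2.\tag{13}$$
The increments tend to infinity by the first part, so $\phi_n/n\to\infty$.

By (12), choose $\ell_T=C(1+M_T)$ such that $\alpha Z_t(s)\ge e^{-\ell_T}$ for $t\le T$. Put $\chi_n=\phi_n-\ell_T$, and let $n_1$ be the first $n\ge n_0$ with $\chi_n\ge0$. Since $\phi_n/n\to\infty$, we have $n_1=o(M_T)$. For $n_1\le n\le N_T(i)$, (13) gives
$$\chi_{n+1}\ge e^{\chi_n},\qquad\chi_n\le2\log T\le T.$$
Hence $N_T(i)\le n_1+1+\log^*T=\log^*T+o(M_T)$. Summing over $\mathcal I^-$ gives $M_T=O(L_T)$. This conclusion is immediate if no pair in $\mathcal I^-$ is sampled infinitely often.

*Third part: the limit is optimal.* For $i=(s,a)\in\mathcal I^0$,
$$\mathbb E_t|\theta_{t+1}(i)-\theta_t(i)|=\eta d_t(s)|A_t(i)|\le2\eta e_t.$$
By (11) and Lemma 5(b), $|\theta_t(i)|=O(L_t^2)$. Logits in $\mathcal I^+$ are eventually constant, and those in $\mathcal I^-$ are eventually non-increasing. With (11), (12) and the monotonicity of $e_t$, we obtain
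$$-CL_t\le\log Z_t(s)\le CL_t^2,\qquad e_t=O(L_t/t).\tag{14}$$
A pair sampled finitely often would have $p_t(i)\ge e^{-CL_t^2}$, contradicting (F1). So every pair is sampled infinitely often. It follows that $\mathcal I^+=\emptyset$, $V_\infty=V^*$ and $\mathcal I^-=\mathcal B$.

*Fourth part: the exact count.* Fix $i\in\mathcal B$. Summing (13) gives $\phi_{n+1}\le C\tau_n^3$. For large $n$ and $\tau_n<t\le\tau_{n+1}$, (14) then gives $p_t(i)\ge\tau_{n+1}^{-1/2}e^{-C\tau_n^3}$. By (F1), for large $n$,
$$(\tau_{n+1}-\tau_n)\,\tau_{n+1}^{-1/2}\,e^{-C\tau_n^3}\le\sum_{t\le\tau_{n+1}}p_t(i)\le2n\le2\tau_n.$$
Consequently
$$\tau_{n+1}\le\exp(\tau_n^4)\quad\text{for large }n.\tag{15}$$
So eventually $\tau_{n+1}^5\le\exp(\tau_n^5)$, which gives $\log^*\tau_n\le n+O(1)$.

By (14), we now have $\log Z_{\tau_n}(s)\ge-Cn$, and $n=o(\phi_n)$. For large $n$, (13) therefore gives $\phi_{n+1}/2\ge e^{\phi_n/2}$ and $\phi_n/2\le2\log\tau_n$. Hence $n\le\log^*\tau_n+O(1)$.

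Thus $\log^*\tau_n=n+O(1)$, which is equivalent to $N_T(i)=\log^*T+O(1)$. ∎

We record two consequences of this proof. By (1) and (14),
$$\pi_t(i)=O(L_t/t)\qquad(i\in\mathcal B).\tag{16}$$
For $i\notin\mathcal B$ we have $|A_t(i)|\le2e_t$ and $|\log\pi_t(i)|=O(L_t^2)$. Therefore
$$|y_t|\le t^{-1+o(1)}\qquad\text{in rounds with }i_t\notin\mathcal B.\tag{17}$$

**Proof of Lemma 4.** Fix distinct pairs $i=(s,a)$ and $j$ in $\mathcal B$. We show that a sample of $i$ places its logit near that of $j$ only finitely often.

*First part: a monotone version of the normalizer.* Define
$$\xi_t=\eta A_t(i_t)\mathbf 1\{s_t=s,\ i_t\notin\mathcal B\},\qquad m_t=\mathbb E_t[\xi_t].$$
The advantages at $s$ average to zero under $\pi_t$. So for large $t$,
$$m_t=-\eta d_t(s)\sum_{b:(s,b)\in\mathcal B}\pi_t(b|s)A_t(s,b)\ge\tfrac12\eta d_0\Delta\,\pi_t(i).$$

Consider the error $\log Z_{t+1}(s)-\log Z_t(s)-\xi_t$. It is zero if $s_t\ne s$. If an optimal pair at $s$ is sampled, it is $O(y_t^2)=O(t^{-2+o(1)})$ by (17). If a sub-optimal pair at $s$ is sampled at a large time, then $y_t<0$ and the error is $O(L_t/t)$ by (16). This last case occurs $O(L_T)$ times in $[T,2T)$. The errors are therefore absolutely summable after multiplication by $t^{1/3}$.

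Also $\sum_tt^{1/3}(\xi_t-m_t)$ converges by (F2), since $\sum_tt^{2/3}e_t^2<\infty$. Put $D_t=\log Z_{t+1}(s)-\log Z_t(s)-m_t$. Then $\sum_tt^{1/3}D_t$ converges, and summation by parts gives $\sum_{u\ge t}D_u=O(t^{-1/3})$.

Define $\tilde Z_t=Z_t(s)\exp(\sum_{u\ge t}D_u)$. Then $\tilde Z_{t+1}=e^{m_t}\tilde Z_t$, and for large $t$,
$$\tilde Z_t=Z_t(s)\big(1+O(t^{-1/3})\big),\qquad\tilde Z_{t+1}-\tilde Z_t\ge\tfrac14\eta d_0\Delta\,e^{\theta_t(i)}.\tag{18}$$

*Second part: near collisions are rare.* Call round $t$ *risky* if
$$\pi_t(i)\ge t^{-13/12}\qquad\text{and}\qquad\Big|\theta_t(i)+\frac{\eta A_t(i)}{\pi_t(i)}-\theta_t(j)\Big|\le t^{3/4}.$$
This event is $\mathcal F_t$-measurable. Define
$$\Gamma_t=\theta_t(i)-\theta_t(j)-\eta\Delta(i)\tilde Z_te^{-\theta_t(i)}.$$
In a risky round $t\in[T,2T)$ we have $|\Gamma_t|=O(T^{3/4})$. This follows from $A_t(i)=-\Delta(i)+O(e_t)$, from (18), and from $13/12-1/3=3/4$.

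By Lemma 3, $[T,2T)$ splits into $O(L_T)$ intervals on which $\theta_t(i)$ and $\theta_t(j)$ are both constant. On each interval, (18) shows that $\Gamma_t$ decreases by at least a fixed positive amount per round. Each interval thus contains $O(T^{3/4})$ risky rounds. By (16),
$$\sum_{t\in[T,2T)\text{ risky}}p_t(i)=O(L_T^2\,T^{-1/4}).$$
This is summable over $T=2^k$. By (F1), $i$ is sampled in only finitely many risky rounds. The same holds with $i$ and $j$ exchanged.

*Third part: separation.* For large $t$, let $\tau<t$ be the last round in which $i$ or $j$ was sampled. Lemma 5(a) and the second part give $|\theta_t(i)-\theta_t(j)|>\tau^{3/4}$. By (15), $t\le\exp(\tau^4)$, so $\tau^{3/4}\ge(\log t)^{3/16}$. By (14), $\log p_t=\theta_t+O(L_t^2)$ at both pairs. The claim follows. ∎

**Proof of Theorem 3.** The regret limit follows from (1), (F1) and Lemma 3.

*First part: the upper bound.* Define
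$$\psi_t=H\eta\,d_t(s_t)\,\frac{A_t(i_t)^2}{\delta_t^2}\,\mathbf 1\{i_t\notin\mathcal B\}.$$
For an optimal pair, $|A_t(i)|\le2\|V^*-V_t\|_\infty\le2\delta_t/\min_s\mu(s)$. So $\psi_t$ is bounded by a deterministic constant.

If $i_t\notin\mathcal B$, Lemma 2 and (17) give $\delta_t-\delta_{t+1}=(1+o(1))\psi_t\delta_t^2$. Since $\delta_t\to0$,
$$\frac1{\delta_{t+1}}-\frac1{\delta_t}=(1+o(1))\psi_t\qquad\text{when }i_t\notin\mathcal B.\tag{19}$$
In all other rounds, $\psi_t=0$ and $1/\delta_t$ does not decrease.

Let $\sum_a^*$ denote summation over the optimal actions at a state. By Cauchy–Schwarz,
$$\mathbb E_t[\psi_t]=\frac{H\eta}{\delta_t^2}\sum_sd_t(s)^2{\sum_a}^*\pi_t(a|s)A_t(s,a)^2\ge\frac{H\eta}{\delta_t^2}\sum_s\Big(d_t(s){\sum_a}^*\pi_t(a|s)A_t(s,a)\Big)^2.\tag{20}$$
The advantages at $s$ average to zero. The expression in parentheses is therefore $(1+o(1))g_t(s)$, where $g_t(s)=\sum_ap_t(s,a)\Delta(s,a)$.

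By (1), $\sum_sg_t(s)=\delta_t/H$. By Lemma 4, $\max_sg_t(s)\sim\delta_t/H$. Hence $\sum_sg_t(s)^2\sim(\delta_t/H)^2$, and the right side of (20) tends to $\eta/H$.

By (F2), $\sum_{t\le T}(\psi_t-\mathbb E_t[\psi_t])=o(T)$. Summing (19) gives $1/\delta_T\ge(\eta/H-o(1))T$, which is the upper bound.

*Second part: equality.* Suppose the optimal policy is unique. Each starred sum then has one term, and the probability of that action tends to $1$. The two sides of (20) are asymptotically equal, so $\sum_{t\le T}\psi_t\sim\eta T/H$.

Fix an integer $M\ge1$. By Lemma 5(c), there are arbitrarily late intervals $[n,\sigma)$ that contain no sample from $\mathcal B$ and satisfy
$$M\le\sum_{n\le t<\sigma}\sum_{i\in\mathcal B}p_t(i)\le\frac{\sigma\delta_n}\Delta.$$
The last inequality uses (1) and the monotonicity of $\delta_t$. Equation (19) holds throughout such an interval, so
$$\frac1{\delta_\sigma}\le\frac1{\delta_n}+(1+o(1))\sum_{t<\sigma}\psi_t\le\sigma\Big(\frac1{M\Delta}+\frac\eta H+o(1)\Big).$$
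Letting $M\to\infty$ gives $\limsup_tt\delta_t\ge H/\eta$. ∎

## C Proofs for Understanding the Rates

**Proof of Proposition 2.** Fix $i=(s,a)\in\mathcal B$ and an integer $M\ge1$. By Theorem 2 and Lemma 5(c), there are arbitrarily late intervals $[n,\sigma)$ without a sample of $i$ on which $\sum_tp_t(i)\ge M$.

The proof of Theorem 2 shows that $Z_t(s)$ has a positive finite limit. On a sufficiently late interval we therefore have $p_t(i)\le2\pi_\sigma(i)$, and so $\sigma\pi_\sigma(i)\ge M/2$. By (1), $\sigma\delta_\sigma\ge Hd_0\Delta M/2$. Since $M$ is arbitrary, the claim follows. ∎

**Proof of Proposition 3.** Take $\gamma=1/2$, states $\{1,2\}$, actions $\{a,b\}$ and uniform $\mu$. Then $d_t(s)\ge1/4$.

- State $2$ is absorbing, with $r(2,a)=1$ and $r(2,b)=0$.
- At state $1$, action $a$ pays $0$ and moves to state $2$. Action $b$ pays $3/8$ and stays at state $1$.

The unique optimal policy always plays $a$, and $\Delta(1,b)=1/8$. If the policy at state $2$ is uniform and $x=\pi(a|1)\le1/2$, then
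$$V^\pi(1)=\frac{3+x}{4(1+x)},\qquad A^\pi(1,a)=-\frac{1-x}{4(1+x)}\le-\frac1{12}.$$

*First part: an unlucky start.* Let $G_n$ be the event that the first $n$ samples all equal $(1,a)$. On $G_n$, the numbers $u_k=1/\pi_k(a|1)$ for $k\le n+1$ follow a deterministic recursion with $u_1=2$ and
$$\log(u_{k+1}-1)\ge\log(u_k-1)+\eta u_k/12.$$
Hence $u_k\to\infty$ and $\log u_{n+1}\ge\frac\eta{12}\sum_{k\le n}u_k$. In particular, $\sum_{k<n}\log(4u_k)=o(\log u_n)$. Therefore
$$\mathbb P(G_n)\ge\prod_{k\le n}\frac1{4u_k}=u_n^{-1-o(1)}\ge(\log u_{n+1})^{-1-o(1)}.$$

*Second part: a long plateau.* Put $z_t=\pi_t(b|1)/\pi_t(a|1)$. On $G_n$ we have $z_{n+1}=U:=u_{n+1}-1$. Since $|A_t(1,b)|\le2\pi_t(a|1)$, a sample of $(1,b)$ gives
$$z_{t+1}\ge z_te^{-2\eta/z_t}\ge z_t-2\eta.$$
Samples at state $2$ leave $z_t$ unchanged.

Let $m=\lfloor U/(4+4\eta)\rfloor$. During the next $m$ rounds, $z_t\ge U/2$ as long as $(1,a)$ has not been sampled again. The conditional probability of sampling it in these rounds is therefore at most $2m/U\le1/2$.

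If it is not sampled and $n$ is large, then $\pi_{t_n}(b|1)\ge1/2$ at the deterministic time $t_n=n+m+1$. By (1), $\delta_{t_n}\ge1/32$. Since $\log t_n\sim\log u_{n+1}$,
$$\mathbb E[\delta_{t_n}]\ge\mathbb P(G_n)/64\ge(\log t_n)^{-1-o(1)}.\qquad∎$$

## D Supporting Results

We use three standard facts.

**(F1) Lévy's Borel–Cantelli lemma** [17, §12.15]. Let $E_t\in\mathcal F_{t+1}$. Almost surely, $\sum_t\mathbf 1_{E_t}$ and $\sum_t\mathbb P(E_t|\mathcal F_t)$ are both finite or both infinite. In the latter case, the ratio of their partial sums tends to $1$.

**(F2) Martingale convergence** [17, §§12.13–12.14]. Let $D_t$ be square-integrable and $\mathcal F_{t+1}$-measurable, with $\mathbb E_t[D_t]=0$. Put $S_T=\sum_{t\le T}\mathbb E_t[D_t^2]$. Almost surely, $\sum_{t\le T}D_t$ converges if $S_\infty<\infty$, and is $o(S_T)$ otherwise.

**(F3) Robbins–Siegmund** [15]. Let $X_t,a_t,b_t$ be non-negative and adapted, with $\mathbb E_t[X_{t+1}]\le X_t-a_t+b_t$. Almost surely on $\{\sum_tb_t<\infty\}$, $X_t$ converges and $\sum_ta_t<\infty$.

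There are finitely many pairs. These facts and the next lemma therefore hold for all pairs simultaneously, and may be applied to pairs chosen in a way that depends on the sample path.

**Lemma 5 (Sampling).** The following hold almost surely.

- **(a)** For every $\epsilon>0$, $\pi_t(i_t)\ge p_t(i_t)\ge t^{-1-\epsilon}$ for all large $t$.
- **(b)** If $\xi_t\ge0$ is $\mathcal F_{t+1}$-measurable with finite conditional mean, then $\sum_{t\le T}\xi_t=O\big((1+\sum_{t\le T}\mathbb E_t[\xi_t])^2\big)$.
- **(c)** Let $E_t\in\mathcal F_{t+1}$ and $q_t=\mathbb P(E_t|\mathcal F_t)$. If $q_t\to0$ and $\sum_tq_t=\infty$, then for every integer $M\ge1$ there are arbitrarily late finite intervals $[n,\sigma)$ on which no $E_t$ occurs and $\sum_{n\le t<\sigma}q_t\ge M$.

**Proof.** (a) The probability that $p_t(i_t)<t^{-1-\epsilon}$ is at most $t^{-1-\epsilon}$ times the number of pairs. Apply the Borel–Cantelli lemma for rational $\epsilon$.

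(b) The sum $\Lambda_t=\sum_{u\le t}\mathbb E_u[\xi_u]$ is $\mathcal F_t$-measurable. Hence
$$\mathbb E\sum_t\frac{\xi_t}{(1+\Lambda_t)^2}=\mathbb E\sum_t\frac{\Lambda_t-\Lambda_{t-1}}{(1+\Lambda_t)^2}\le1.$$
The series on the left is thus almost surely finite. The claim follows because $\Lambda_t$ is non-decreasing.

(c) Let $\sigma_n$ be the first $t\ge n$ with $\sum_{n\le u<t}q_u\ge M$ or $q_t>1/2$. Let $G_n$ be the event that no $E_u$ occurs for $n\le u<\sigma_n$. The products
$$\prod_{n\le u<t\wedge\sigma_n}\frac{1-\mathbf 1_{E_u}}{1-q_u},\qquad t\ge n,$$
form a martingale that starts at $1$, is bounded by $e^{2M+1}$, and tends to $0$ outside $G_n$. So $\mathbb P(G_n|\mathcal F_n)\ge e^{-2M-1}$.

For fixed $m$, it follows that $\mathbb P(\bigcup_{k\ge m}G_k|\mathcal F_n)\ge e^{-2M-1}$ for all $n\ge m$. By Lévy's zero-one law, this union has probability one. Thus infinitely many $G_n$ occur. Under the stated conditions, for large $n$ the time $\sigma_n$ is finite and is triggered by the sum reaching $M$. ∎

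**Lemma 6 (Limiting advantages).** Suppose $V_t\to V_\infty$. Put $A_\infty=\lim_tA_t$ and $e_t=\|V_\infty-V_t\|_\infty$. Let $\mathcal I^+$, $\mathcal I^0$ and $\mathcal I^-$ be the sets of pairs at which $A_\infty$ is positive, zero and negative. Then
$$|A_t(i)-A_\infty(i)|\le2e_t,\qquad e_t\le H^2\sum_{i\notin\mathcal I^0}\pi_t(i).$$
If $V_t\le V_\infty$, the sum may be restricted to $\mathcal I^-$. If $\mathcal I^+=\emptyset$, then $V_\infty=V^*$.

**Proof.** Put $v_t=V_\infty-V_t$. Then
$$A_t(s,a)-A_\infty(s,a)=v_t(s)-\gamma\sum_{s'}\mathcal P(s'|s,a)v_t(s'),$$
which gives the first bound. Averaging over $\pi_t(\cdot|s)$ gives
$$-\sum_a\pi_t(a|s)A_\infty(s,a)=v_t(s)-\gamma(\mathcal P^{\pi_t}v_t)(s).$$
At a state where $|v_t(s)|=e_t$, the right side has absolute value at least $(1-\gamma)e_t$. Since $|A_\infty|\le H$, the second bound follows. If $v_t\ge0$, the right side itself is at least $(1-\gamma)e_t$ there, so the terms with $A_\infty>0$ can be dropped.

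Finally, $A_\infty\le0$ means that $V_\infty\ge\mathcal TV_\infty$, where $\mathcal T$ is the Bellman optimality operator. Iterating gives $V_\infty\ge V^*$. The reverse inequality holds because $V_t\le V^*$ for every $t$. ∎
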